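# Minimax Risk and Regret of a Single Neuron for Every Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difficulty of linear prediction in high dimensions is described by the covariance spectrum of the covariates. We determine the corresponding minimax rates for a single ReLU neuron under squared loss, with no model for the labels. For independent data, the excess risk is of order $\gamma/n$, up to an additive $O(\log n/n)$, where $\gamma$ is a fixed point of the log-determinant information gain. This can be polynomially larger than the risk of linear regression. For adversarial data, the regret is of order $\gamma$ when the covariance matrix is known. When only its eigenvalues are known, an additional term appears, which we identify up to universal constants. All upper bounds hold for every Lipschitz activation. As a consequence, the minimax regret and the sequential Rademacher complexity of a ReLU neuron on the unit ball are $\Theta(\sqrt{n\log n})$, against $\Theta(\sqrt n)$ for linear functions. The contraction inequality therefore fails for sequential Rademacher complexity, which answers a question of Rakhlin, Sridharan and Tewari.

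## 1. Introduction

When the number of parameters is comparable to the sample size or exceeds it, useful guarantees must depend on the geometry of the covariates. For linear prediction, this dependence is well understood. In particular, the forecaster of Vovk and of Azoury and Warmuth [3, 25] has a regret bound that involves only the eigenvalues of the Gram matrix. It needs no advance knowledge of the eigenvectors.

The simplest nonlinear model is the single neuron $x\mapsto g(\beta^\top x)$ with a Lipschitz link $g$. One might expect it to be no harder than the linear model, since the contraction inequality [14] shows that $g$ cannot increase the classical Rademacher complexity. For the sequential Rademacher complexity, which governs online learning, Rakhlin, Sridharan and Tewari [19, 20] proved contraction with an extra factor $\log^{3/2}n$. They asked whether such a factor can be avoided. The same factor appears in their $O(\sqrt n\log^{3/2}n)$ regret bound for the online single-index problem of Kalai and Sastry [12].

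This paper determines the cost of the link for each covariance spectrum. Our contributions are the following.

- For independent data, the minimax excess risk of a ReLU neuron is given by the information gain (Theorem 1). There are spectra for which it is of order $n^{-1/2}$, while linear regression attains $n^{-2/3}$.
- For adversarial data, we determine the minimax regret up to universal constants, with and without knowledge of the eigenvectors (Theorem 2). The two answers differ. In both cases, ReLU is the hardest Lipschitz link up to constants.
- We determine the sequential Rademacher complexity of a ReLU neuron for every spectrum (Theorem 3). It can exceed that of the linear class by a factor of order $\sqrt{\log n}$, so the question of [19, 20] has a negative answer. The online single-index problem has minimax regret $\Theta(\sqrt{n\log n})$ (Theorem 4).

### 1.1. Related work

Dimension-free bounds for well-specified monotone neurons were obtained in [10, 12]. Wu et al. [27] gave spectrum-dependent bounds for ReLU regression under symmetry and moment conditions. Wakayama [26] proved posterior contraction for well-specified Lipschitz neurons. Our upper bounds share two steps with that work: they use a low-rank approximation of the empirical covariance, and they handle the link through its Lipschitz constant. Logarithmic regret bounds for Bayesian forecasters with smooth losses appear in [6, 11, 22]. These results do not give matching bounds for a nonsmooth link with arbitrary labels and covariates.

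Rates for general classes with polynomial entropy are known for both independent [21] and adversarial [18] data. Block, Dagan and Rakhlin [4] obtained sequential contraction without logarithms under growth conditions on the sequential fat-shattering dimension. The Euclidean ball has the critical growth $\varepsilon^{-2}$, at which the associated integral diverges logarithmically. Our results show that a loss at this growth is unavoidable.

Several ingredients of the proofs are known. The reduction of regret to an offset process follows [18], sequential chaining follows [20], and the passage from a known design to independent data follows [17]. Our covering argument combines determinant-based switching [1], online subspace selection in the spirit of [13], and an $H^\infty$ filter [9]. The lower bound for independent data uses points in convex position, as in [15], and information percolation [2, 16]. The main new ingredients are a sequential cover without logarithmic loss (Lemma 2) and a tournament construction (Lemma 3).

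### 1.2. Organization

Section 2 introduces the prediction problems and the predictors. Section 3 states the minimax rates. Section 4 treats sequential Rademacher complexity and unrestricted designs, and Section 5 discusses limitations. All theorems are proved in the appendices.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^p$, and $\|v\|_A^2=v^\top Av$. The eigenvalues of a positive semidefinite $p\times p$ matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, with $\lambda_j(A)=0$ for $j>p$. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, are universal. The ReLU link is $g_+(z)=\max(z,0)$. Throughout, $n\ge2$.

## 2. Single-Neuron Regression Model

### 2.1. Setting

Covariates and parameters lie in $\mathbb B$, labels lie in $[-1,1]$, and $g:[-1,1]\to[-1,1]$ is a known continuous link. Fix a positive semidefinite matrix $\Sigma$.

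In the statistical problem, $\hat f$ is computed from $n$ independent copies of $(X,Y)\sim P$, and it need not be a neuron. The minimax excess risk is
$$
\mathcal E(g,\Sigma)=\inf_{\hat f}\ \sup_{P:\ \mathbb E XX^\top\preceq\Sigma}\Big\{\mathbb E(\hat f(X)-Y)^2-\min_{\beta\in\mathbb B}\mathbb E(g(\beta^\top X)-Y)^2\Big\}.
$$

In the online problem, the forecaster sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. It knows in advance that $x_{1:n}$ belongs to a set $\mathcal X\subset\mathbb B^n$. The minimax regret is
$$
V(g,\mathcal X)=\inf_{\text{forecasters}}\ \sup_{x_{1:n}\in\mathcal X,\ y_{1:n}}\Big\{\sum_{t=1}^n(\hat y_t-y_t)^2-\min_{\beta\in\mathbb B}\sum_{t=1}^n(g(\beta^\top x_t)-y_t)^2\Big\}.
$$
Put $S_t=\sum_{s\le t}x_sx_s^\top$. Let $\mu_j=n\lambda_j(\Sigma)$ for $j\le n$, and $\mu_j=0$ for $j>n$. We compare the sets
$$
\mathcal X_{\rm mat}=\{x_{1:n}\in\mathbb B^n:S_n\preceq n\Sigma\}\ \subset\ \mathcal X_{\rm eig}=\{x_{1:n}\in\mathbb B^n:\lambda_j(S_n)\le\mu_j\text{ for all }j\}.
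$$
The first discloses the eigenvectors of $\Sigma$ to the forecaster, whereas the second does not.

### 2.2. Method

A history is a sequence $h=(x_s,y_s)_{s\le t}$ whose covariates form a prefix of a member of $\mathcal X$.

**Definition 1 (Forecaster).** For histories of length $n$, let $W(h)=\max_{\beta\in\mathbb B}\sum_t\{2y_tg(\beta^\top x_t)-g(\beta^\top x_t)^2\}$. For shorter histories, let
$$
W(h)=\sup_x\max_{m\in[-1,1]}\Big\{\frac{1+m}2W(h,x,1)+\frac{1-m}2W(h,x,-1)-m^2\Big\},\tag{1}
$$
where $x$ ranges over the admissible next covariates. Given $h$ and $x$, the forecaster predicts the maximizing $m$.

**Definition 2 (Estimator).** Given the sample and a test point $x$, let $\mathcal X$ consist of the single sequence $(X_1,\dots,X_{t-1},x,X_{t+1},\dots,X_n)$. Let $\hat f_t(x)$ be the forecast at round $t$ after the labels $Y_1,\dots,Y_{t-1}$. The estimator is $\hat f=n^{-1}\sum_t\hat f_t$. If $p>n$, all covariates are first projected onto $n$ leading eigenvectors of $\Sigma$.

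The estimator is continuous in the data. It uses $\Sigma$ only in the projection step.

## 3. Main Results

### 3.1. Assumptions

**Assumption 1.** The link $g$ is $1$-Lipschitz.

**Assumption 2.** The matrix $\Sigma$ satisfies $0<\operatorname{tr}\Sigma\le1$.

The first assumption requires neither smoothness nor monotonicity. The second is the normalization that corresponds to covariates in $\mathbb B$.

The rates involve two quantities. The first is the unique positive solution $\gamma$ of the left equation below, and the second is a tail sum:
$$
\gamma=\sum_{j=1}^n\log\Big(1+\frac{\mu_j}\gamma\Big),\qquad D=\sum_{j>\gamma}\sqrt{\frac{\mu_j}j}.\tag{2}
$$

### 3.2. Minimax Rates

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\mathcal E(g,\Sigma)\le\frac{C\gamma}n\qquad\text{and}\qquad\mathcal E(g_+,\Sigma)\ge\frac{c\gamma-C\log n}n.
$$
*If the projection in Definition 2 is omitted, the upper bound holds with the first sum in (2) taken over all eigenvalues of $n\Sigma$.*

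Thus $\mathcal E(g_+,\Sigma)\asymp\gamma/n$ whenever $\gamma$ exceeds a sufficiently large universal multiple of $\log n$. The online result has no such restriction.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$
V(g,\mathcal X_{\rm mat})\lesssim V(g_+,\mathcal X_{\rm mat})\asymp\gamma,\qquad V(g,\mathcal X_{\rm eig})\lesssim V(g_+,\mathcal X_{\rm eig})\asymp\gamma+D.
$$

For the identity link, the forecaster of [3, 25] with penalty $\gamma$ has regret at most $\gamma+\log\det(I+S_n/\gamma)\le2\gamma$ on $\mathcal X_{\rm eig}$. The term $D$ therefore arises only from the combination of nonlinearity and unknown eigenvectors.

**Example 1.**

1. Let $\Sigma=I_p/p$ with $C\le p\le\sqrt n$. Then $\mathcal E(g_+,\Sigma)\asymp(p/n)\log(1+n/p^2)$, whereas linear regression attains $O(p/n)$ [7].

2. Let $\Sigma=I_n/n$. Then $\gamma\asymp\sqrt n$, so $\mathcal E(g_+,\Sigma)\asymp n^{-1/2}$ for large $n$. For the identity link, put $\tau=n^{-2/3}$, $b=\mathbb E[YX]$ and $\hat\beta=(n\tau)^{-1}\sum_iY_iX_i$. The excess risk of $\hat\beta$ is at most
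$$\frac{\|b\|^2+1/n}{n\tau^2}-\frac{2\|b\|^2}\tau+2\|b\|\le2n^{-2/3}.$$
Here the link changes the exponent of the rate.

3. Let $p=n$, and let $\lambda_j(\Sigma)$ be proportional to $1/j$ with unit trace. Then $\gamma\asymp\sqrt n$ and $D\asymp\sqrt{n\log n}$. Knowing the eigenvectors reduces the regret by a factor of order $\sqrt{\log n}$.

## 4. Extension to Sequential Complexity and Unrestricted Designs

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. The unnormalized sequential Rademacher complexity is
$$
\mathfrak R(g,\mathcal X)=\sup\ \mathbb E\max_{\beta\in\mathbb B}\sum_{t=1}^n\epsilon_t\,g(\beta^\top x_t).
$$
The supremum is over trees $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})$ all of whose paths lie in $\mathcal X$.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$
\mathfrak R(g,\mathcal X_{\rm eig})\lesssim\mathfrak R(g_+,\mathcal X_{\rm eig})\asymp\sum_{j=1}^n\sqrt{\mu_j/j}.
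$$

The ellipsoid with semi-axes $\sqrt{\mu_j}$ has Gaussian width of order $(\sum_j\mu_j)^{1/2}$, while its Dudley entropy integral is of order $\sum_j\sqrt{\mu_j/j}$. It is the standard example of the looseness of Dudley's bound [23]. Theorem 3 shows that the larger quantity is the correct one for a ReLU neuron with adaptively chosen covariates.

**Theorem 4.** *Let Assumption 1 hold, and put $q=\min(p,n)$.*

1. *For every $p$, we have $\mathfrak R(g,\mathbb B^n)\lesssim\mathfrak R(g_+,\mathbb B^n)\asymp\sqrt{n\log(eq)}$.*
2. *For $p\ge\sqrt n$, we have $V(g,\mathbb B^n)\lesssim V(g_+,\mathbb B^n)\asymp\sqrt{n\log(eq/\sqrt n)}$. The minimax regret has the same order when the comparator may also choose any link satisfying Assumption 1.*

The identity link has complexity $\sup\mathbb E\|\sum_t\epsilon_tx_t\|\le\sqrt n$. By part 1, composition with a $1$-Lipschitz function can therefore increase sequential Rademacher complexity by an unbounded factor. Since $g_+$ is monotone, part 2 also gives the rate of the online single-index problem with monotone links.

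## 5. Discussion

A ReLU link has three separate costs. With independent data, it adds a logarithm to the contribution of each large eigenvalue, and it prevents the learner from exploiting weak signals spread over many small eigenvalues. With adversarial data and unknown eigenvectors, it allows a single unit vector to fit the noise at every scale of the spectrum at once.

The results have several limitations. The predictors are not computationally efficient. The bounds in Theorem 1 need not match when $\gamma$ is of order $\log n$ or smaller. Finally, Theorem 4 gives the exact loss in sequential contraction for Euclidean linear classes. It does not exclude a larger polylogarithmic loss for other classes.

## Appendix A. Proof of the Upper Bounds

### A.1. Preliminaries

Equation (2) implies that, for every $\Delta>0$,
$$
\gamma^2\le\sum_j\mu_j,\qquad\sum_j\min(1,\mu_j/\gamma)\le2\gamma,\qquad\gamma\le\Delta+\sum_j\log(1+\mu_j/\Delta).\tag{3}
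$$
Since $j\log(1+\mu_j/\gamma)\le\gamma$ and $e^u-1\le2u$ on $[0,1]$, we also have
$$
\mu_j\le2\gamma^2/j\qquad\text{for }j\ge\gamma.\tag{4}
$$

A *process on $\mathcal X$* consists of signs $y_1,\dots,y_n$ with an arbitrary joint law, and covariates $x_t=x_t(y_1,\dots,y_{t-1})$ whose paths lie in $\mathcal X$. Put $m_t=\mathbb E[y_t\mid y_1,\dots,y_{t-1}]$ and
$$
Z(v)=\sum_t(y_t-m_t)v_t,\qquad g_\beta=(g(\beta^\top x_t))_{t\le n}.
$$
For a predictable sequence $v$, Hoeffding's lemma gives $\mathbb E\exp(\eta Z(v)-\eta^2\|v\|^2/2)\le1$. Hence, for a finite set $\mathcal V$ of predictable sequences and $\eta,\rho>0$,
$$
\mathbb E\max_{v\in\mathcal V}\Big\{Z(v)-\frac\eta2\|v\|^2\Big\}\le\frac{\log|\mathcal V|}\eta,\qquad
\mathbb E\max_{v\in\mathcal V\cup\{0\}:\ \|v\|\le\rho}Z(v)\le\rho\sqrt{2\log(1+|\mathcal V|)}.\tag{5}
$$
The second bound follows from the first by optimizing $\eta$. Its norm constraint is evaluated on the realized path.

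**Lemma 1.** *The regret of the forecaster in Definition 1 is at most the supremum, over processes on $\mathcal X$, of*
$$
Q=\mathbb E\max_{\beta\in\mathbb B}\{2Z(g_\beta-m)-\|g_\beta-m\|^2\}.
$$

*Proof.* By backward induction, $W$ is convex in each past label. Fix $h$ and $x$, let $\bar W$ be the affine interpolant of $W(h,x,\pm1)$, and let $m$ be the prediction. Optimality of $m$ gives $(\bar W'-2m)(y-m)\le0$ for all $y\in[-1,1]$. Therefore
$$
m^2-2my+W(h,x,y)\le m^2-2my+\bar W(y)\le\bar W(m)-m^2\le W(h).
$$
Summing over the rounds bounds the regret by $W(\emptyset)$. Unrolling (1) shows that $W(\emptyset)$ is the supremum over processes of
$$
\mathbb E\max_\beta\{2\langle y,g_\beta\rangle-\|g_\beta\|^2-\|m\|^2\}=\mathbb E\max_\beta\{2Z(g_\beta)-\|g_\beta-m\|^2\}.
$$
This equals $Q$ because $\mathbb EZ(m)=0$. ∎

Suppose that, on each path, every $\beta$ is assigned some $v(\beta)\in\mathcal V$ with $\|g_\beta-v(\beta)\|\le\rho$. Since $\|g_\beta-m\|^2\ge\frac12\|v(\beta)-m\|^2-\rho^2$, the first bound in (5) with $\eta=1/2$ gives
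$$
Q\le4\log|\mathcal V|+\rho^2+2\,\mathbb E\sup_\beta Z(g_\beta-v(\beta)).\tag{6}
$$

### A.2. Known eigenvectors and independent data

We use Talagrand's comparison theorem [24, Theorems 8.5.5 and 8.6.1]. Let $(Z_u)_{u\in T}$ be a continuous process on a bounded set $T\subset\mathbb R^p$ such that $\mathbb Ee^{\eta(Z_u-Z_{u'})}\le e^{\eta^2\|u-u'\|^2/2}$ for all real $\eta$. Then, with probability at least $1-2e^{-s^2}$,
$$
\sup_{u,u'\in T}|Z_u-Z_{u'}|\le C\{\omega(T)+s\operatorname{diam}T\},\tag{7}
$$
where $\omega(T)=\mathbb E\sup_{u\in T}\langle G,u\rangle$ and $G$ is a standard Gaussian vector.

**The bound on $V(g,\mathcal X_{\rm mat})$.** First assume that $S=n\Sigma$ has rank at most $n$. Let $E$ be the span of its eigenvectors with $\mu_j>\gamma$. Take a maximal $\sqrt\gamma$-separated subset $\mathcal N$ of $\mathbb B\cap E$ in the norm $\|\cdot\|_S$. A volume comparison in $E$ gives
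$$
|\mathcal N|\le\prod_{\mu_j>\gamma}3\sqrt{\mu_j/\gamma}\le e^{2\gamma}.
$$
Every $\beta\in\mathbb B$ satisfies $\|\beta-w\|_S^2\le2\gamma$ for some $w\in\mathcal N$.

Let $T_w$ be the image under $S^{1/2}$ of $\{\beta\in\mathbb B:\|\beta-w\|_S^2\le2\gamma\}$. On the latter set, $\|\beta-w\|^2_{S+\gamma I}\le6\gamma$. By Cauchy–Schwarz,
$$
\omega(T_w)\le\Big(6\gamma\sum_j\frac{\mu_j}{\mu_j+\gamma}\Big)^{1/2}\le\sqrt6\,\gamma.
$$
Also, $\operatorname{diam}T_w\le2\min(\sqrt{2\gamma},\sqrt{\mu_1})\lesssim\min(\sqrt\gamma,\gamma)$, where (4) is used if $\gamma\le1$.

On every path, $\|g_\beta-g_{\beta'}\|\le\|\beta-\beta'\|_S$. Hence (7) applies to $Z(g_\beta)$, indexed by $S^{1/2}\beta\in T_w$. Take $v(\beta)=g_w$. A union bound over $\mathcal N$ gives
$$
\mathbb E\sup_\beta Z(g_\beta-v(\beta))\lesssim\gamma+\min(\sqrt\gamma,\gamma)\sqrt{1+\gamma}\lesssim\gamma.
$$
By (6) and Lemma 1, the regret is $O(\gamma)$. The same bound holds for the forecaster associated with any subset of $\mathcal X_{\rm mat}$.

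If the rank exceeds $n$, project the covariates onto $n$ leading eigenvectors. The loss is $4$-Lipschitz in the prediction, so the total loss of each comparator changes by at most $4\sqrt{n\mu_n}$. This is at most $4\sqrt2\,\gamma$ by (4), since $\gamma\le\sqrt n$.

**The upper bound in Theorem 1.** First omit the projection, and let $\hat S=\sum_iX_iX_i^\top$. Apply the preceding bound to the single sequence $X_{1:n}$, with $\hat S$ in place of $n\Sigma$. By (3), its regret is at most $C\{\Delta+\log\det(I+\hat S/\Delta)\}$ for every $\Delta>0$. This also holds when $\hat S=0$, because then $Q\le0$.

The expected risk of $\hat f_t$ equals the expected loss of this forecaster at round $t$. Convexity of the loss, together with concavity and monotonicity of $\log\det$, bounds the excess risk of $\hat f$ by
$$
\frac Cn\{\Delta+\log\det(I+n\Sigma/\Delta)\}.
$$
Choosing $\Delta$ to balance the two terms proves the last assertion of Theorem 1. With the projection, only $\mu_1,\dots,\mu_n$ remain, and the risk of each comparator changes by at most $4\sqrt{\mu_n/n}\lesssim\gamma/n$. Taking $\Delta=\gamma$ completes the proof. ∎

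### A.3. Unknown eigenvectors

This subsection does not use the bound $\sum_j\mu_j\le n$. A *rule* is a sequence of real functions $v_t(x_1,\dots,x_t)$, $t\le n$.

**Lemma 2.** *Let the integer $N\ge1$ and the number $\Delta>0$ satisfy $\sum_{j\le N}\log(1+\mu_j/\Delta)<4N$. There is a set of at most $e^{CN}$ rules such that, for every $x_{1:n}\in\mathcal X_{\rm eig}$ and $\beta\in\mathbb B$, one of them satisfies*
$$
\sum_t(\beta^\top x_t-v_t)^2\le C\Delta.
$$

*Proof.* Put $\kappa=e^4$.

*Step 1: a low-rank approximation of the Gram matrix.* We construct vectors $u_1,u_2,\dots$ from the covariates alone. Write $M_l=\sum_{i\le l}u_iu_i^\top$ and $A_l=\Delta I+M_l$, starting with $l=0$. At round $t$, repeat the following as long as $S_t-M_l\not\preceq(\kappa-1)A_l$. Choose a leading unit eigenvector $e$ of $A_l^{-1/2}(S_t-M_l)A_l^{-1/2}$ by a fixed convention, set
$$
u_{l+1}=\sqrt{\kappa-1}\,A_l^{1/2}e,
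$$
and increase $l$ by one.

The chosen eigenvalue exceeds $\kappa-1$, so each update preserves $M_l\preceq S_t$. Moreover, $u_{l+1}^\top A_l^{-1}u_{l+1}=\kappa-1$, so each update multiplies $\det A_l$ by $\kappa$. If $N$ updates occurred, then $M_N\preceq S_n$ would have rank at most $N$, and
$$
4N=\log\det(I+M_N/\Delta)\le\sum_{j\le N}\log(1+\mu_j/\Delta)<4N.
$$
Thus there are fewer than $N$ updates. If $l(t)$ denotes their number after round $t$, the stopping condition reads
$$
S_t\preceq\kappa A_{l(t)}-\Delta I.\tag{8}
$$

*Step 2: encoding the parameter.* Put $\varepsilon=\sqrt{\Delta/N}$. For $z\in\mathbb Z^N$, define recursively
$$
J_l(w)=\Delta\|w\|^2+\sum_{i\le l}(u_i^\top w-a_i)^2,\qquad w_l=\operatorname{argmin}J_l,\qquad a_l=u_l^\top w_{l-1}+\varepsilon z_l.
$$
Completing the square gives
$$
\min J_l-\min J_{l-1}=\frac{(a_l-u_l^\top w_{l-1})^2}{1+u_l^\top A_{l-1}^{-1}u_l}=\frac{\varepsilon^2z_l^2}\kappa.
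$$
Given the covariates and $\beta$, choose the $z_l$ successively so that $|a_l-u_l^\top\beta|\le\varepsilon$, and set the unused coordinates to zero. Then $J_{l(n)}(\beta)\le2\Delta$, and hence $\|z\|^2\le2\kappa N$. The number of integer vectors satisfying this inequality is at most
$$
e^{2\kappa N}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^N\le e^{(2\kappa+1)N}.
$$

*Step 3: the rule indexed by $z$.* Let
$$
G_t(w)=\kappa J_{l(t)}(w)-\sum_{s<t}(w^\top x_s-v_s)^2.
$$
By (8), the matrix of its quadratic part satisfies $H_t=\kappa A_{l(t)}-S_{t-1}\succeq\Delta I+x_tx_t^\top$. Let $\hat w_t$ minimize $G_t$, and define $v_t=\hat w_t^\top x_t$. For fixed $z$, this depends only on $x_1,\dots,x_t$. For every $w$,
$$
G_t(w)-(w^\top x_t-v_t)^2=\min G_t+\|w-\hat w_t\|_{H_t}^2-((w-\hat w_t)^\top x_t)^2\ge\min G_t.
$$
We have $G_1\ge0$, and $G_{t+1}(w)$ is at least the left side. By induction, the left side is nonnegative for every $t$. Taking $t=n$, $w=\beta$ and the vector $z$ from Step 2 gives
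$$
\sum_t(\beta^\top x_t-v_t)^2\le\kappa J_{l(n)}(\beta)\le2\kappa\Delta.\qquad∎
$$

We now chain these covers. Fix an integer $N_0\ge1$ and $b_0>0$ with $\sum_{j\le N_0}\log(1+\mu_j/b_0)\le N_0$. Set
$$
N_k=2^kN_0,\qquad b_l=\mu_{N_{l-1}}\ \ (l\ge1),\qquad\Delta_k=\max_{0\le l\le k}4^{l-k}b_l.
$$
Splitting the sum at $N_0,\dots,N_k$ gives
$$
\sum_{j\le N_k}\log\Big(1+\frac{\mu_j}{\Delta_k}\Big)\le N_0(1+k\log4)+\sum_{l=1}^kN_{l-1}\log(1+4^{k-l})\le(1.2+\log8)N_k<4N_k.
$$
Hence Lemma 2 applies to $(N_k,\Delta_k)$.

Extend $g$ by constants outside $[-1,1]$ and apply it to the resulting rules. For any process on $\mathcal X_{\rm eig}$, we obtain sets $\mathcal V_k$ of predictable sequences with $\log|\mathcal V_k|\lesssim N_k$. On each path, every $\beta$ has an approximation $v^k(\beta)\in\mathcal V_k$ with $\|g_\beta-v^k(\beta)\|^2\lesssim\Delta_k$.

Since $\Delta_k\to0$, we may telescope $g_\beta-v^0(\beta)$. Since $\Delta_{k-1}\le4\Delta_k$, the $k$-th increment has norm $O(\sqrt{\Delta_k})$. Applying (5) to the differences between members of $\mathcal V_k$ and $\mathcal V_{k-1}$ yields
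$$
\mathbb E\sup_\beta Z(g_\beta-v^0(\beta))\lesssim\sum_{k\ge1}\sqrt{N_k\Delta_k}\lesssim\sum_{l\ge0}\sqrt{N_lb_l}\lesssim\sqrt{N_0b_0}+\sum_{j>N_0}\sqrt{\frac{\mu_j}j}.\tag{9}
$$
The second inequality sums a geometric series. The third uses $b_1\le(e-1)b_0$ and, for $l\ge2$,
$$
\sqrt{N_lb_l}\le\sqrt8\sum_{N_{l-2}<j\le N_{l-1}}\sqrt{\mu_j/j}.
$$

If $\gamma\ge1$, take $N_0=\lceil\gamma\rceil$ and $b_0=\gamma$. Then (6) and (9) give $Q\lesssim\gamma+D$.

For any $\gamma$, we may instead take $N_0=1$ and $b_0=\mu_1$. Let $g_0$ be the constant sequence corresponding to $\beta=0$. Then $\|v^0(\beta)-g_0\|\lesssim\sqrt{\mu_1}$ and $\mathbb EZ(g_0)=0$, so (5) and (9) give
$$
\mathbb E\max_\beta Z(g_\beta)\lesssim\sum_j\sqrt{\mu_j/j}.
$$
With uniform signs, this is the upper bound in Theorem 3. If $\gamma<1$, the right side equals $D$, and $Q\le2\mathbb E\max_\beta Z(g_\beta)\lesssim D$. Lemma 1 completes the upper bounds in Theorem 2. ∎

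## Appendix B. Proof of the Lower Bounds

Here $g=g_+$, and $e_1,\dots,e_p$ are orthonormal eigenvectors of $\Sigma$ in decreasing order of eigenvalue. We use Khintchine's inequality in the form $\mathbb E|\epsilon_1+\dots+\epsilon_N|\ge\sqrt{N/2}$.

### B.1. Known eigenvectors

For each $j\le n/2$ with $\mu_j>0$, present the covariate $\ell_je_j$ for $N_j=\lceil\mu_j/2\rceil$ rounds, where $\ell_j^2=\mu_j/(2N_j)$. This uses at most $n$ rounds. In the remaining rounds, let the covariate and label be zero. The resulting design belongs to $\mathcal X_{\rm mat}$.

Put $r_j=\mu_j/\gamma$ and $a_j^2=\min(1,r_j)/(8\gamma)$. By (3), $\sum_ja_j^2\le1/4$. Restrict the comparator to the box $\prod_j[0,a_j]$, on which $g_+$ acts linearly. The regret then splits over $j$. In block $j$, the comparators are the constants in $[0,\rho_j]$, where
$$
\rho_j=a_j\ell_j\le1/2,\qquad s_j:=N_j\rho_j^2=r_j\min(1,r_j)/16.
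$$
Labels in different blocks are drawn independently.

If $r_j\le1$, use uniform signs as labels. Comparing with the better of $0$ and $\rho_j$ gives expected regret at least
$$
\mathbb E\max\Big(0,\ 2\rho_j\sum_{t\le N_j}\epsilon_t-s_j\Big)\ge\sqrt{s_j/2}-s_j\ge r_j/10.
$$

If $r_j>1$, draw $\theta$ from the density $(2/\rho_j)\sin^2(\pi\theta/\rho_j)$ on $[0,\rho_j]$, and use signs with mean $\theta$. The prior has Fisher information $4\pi^2/\rho_j^2$, and each label has Fisher information at most $4/3$. By the van Trees inequality [8], the Bayes squared error is at least the reciprocal of the total information. The expected regret is therefore at least
$$
\sum_{t=0}^{N_j-1}\frac1{4t/3+4\pi^2/\rho_j^2}\ge\frac34\log\Big(1+\frac{s_j}{3\pi^2}\Big)\gtrsim\log(1+r_j).
$$

The indices $j\le n/2$ carry at least one third of the sum defining $\gamma$. Hence
$$
V(g_+,\mathcal X_{\rm eig})\ge V(g_+,\mathcal X_{\rm mat})\gtrsim\gamma.\tag{10}
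$$

### B.2. Unknown eigenvectors

Each phase of the next construction fixes the magnitudes of the coordinates of $\beta$ in some basis, but leaves their signs free. The following phase converts these signs into magnitudes in a new basis. Write $c_k=(2^k\mu_{2^k})^{1/2}$.

**Lemma 3.** *Let $1\le k_0\le K$ be integers with $2^K\le\min(p,n/4)$. Put $s_k=(\mu_{2^k}-\mu_{2^{k+1}})/16$ for $k_0\le k<K$, and $s_K=\mu_{2^K}/16$. There are a tree with paths in $\mathcal X_{\rm eig}$ and a unit vector $\beta=\beta(\epsilon_1,\dots,\epsilon_n)$ such that*
$$
\sum_t(\beta^\top x_t)^2=\sum_{k=k_0}^Ks_k,\qquad\mathbb E\sum_t\epsilon_t|\beta^\top x_t|\ge\sum_{k=k_0}^K\sqrt{2^ks_k/8}\gtrsim\sum_{k=k_0}^Kc_k.
$$

*Proof.* The phases are run in the order $k=K,K-1,\dots,k_0$. Phase $k$ has $2^k$ orthonormal candidates, arranged in pairs. The candidates in phase $K$ are $e_1,\dots,e_{2^K}$.

In phase $k$, each candidate $u$ is presented for $N=\lceil s_k\rceil$ rounds as the covariate $\sqrt{s_k/N}\,u$. If $s_k=0$, the phase has no rounds. The score of a candidate is the sum of the signs in its rounds. In each pair, the candidate with the larger score wins, and ties go to the first.

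If $k>k_0$, group the winners in twos. Each group $\{u,u'\}$ produces the pair of candidates
$$
\frac{u+u'}{\sqrt2},\qquad\frac{u-u'}{\sqrt2}
$$
for phase $k-1$. After phase $k_0$, let $\beta$ be the normalized sum of its winners, and set all remaining covariates to zero.

Let $P_k$ project onto the span of the candidates in phase $k$. These spans are nested, and $S_n=\sum_ks_kP_k$. Thus
$$
\lambda_j(S_n)=\sum_{k:\,2^k\ge j}s_k\le\mu_j/16.
$$
The number of rounds used is at most $\sum_k2^k(s_k+1)\le n/16+2^{K+1}\le n$. Hence the tree is admissible.

Each winner of phase $k-1$ has the form $(u\pm u')/\sqrt2$, and each winner of phase $k$ occurs in exactly one such expression. Induction from $k_0$ upward therefore shows that, for every $k$,
$$
\beta=2^{-(k-1)/2}\sum_{u\text{ winner of phase }k}\pm u.
$$
So $|\beta^\top u|=2^{-(k-1)/2}$ for the winners of phase $k$, and $\beta^\top u=0$ for its losers. This proves the identity in the lemma.

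The expected winning score of a pair is half the expected absolute difference of its two scores, which is at least $\sqrt N/2$. The expected contribution of phase $k$ to $\sum_t\epsilon_t|\beta^\top x_t|$ is therefore at least
$$
2^{k-1}\cdot2^{-(k-1)/2}\cdot\sqrt{s_k/N}\cdot\sqrt N/2=\sqrt{2^ks_k/8}.
$$
Finally, $4\sqrt{2^ks_k}\ge c_k-c_{k+1}/\sqrt2$ for $k<K$, and $4\sqrt{2^Ks_K}=c_K$. Summing proves the last inequality. ∎

Let $d$ be the number of nonzero $\mu_j$, and let $K$ be the largest integer with $2^K\le d/4$. Then $d<2^{K+3}$. Note that
$$
\sum_{2^k\le j<2^{k+1}}\sqrt{\mu_j/j}\le c_k,\qquad c_{k+1}\le\sqrt2\,c_k.\tag{11}
$$

**The lower bound in Theorem 3.** Since $g_+(z)+g_+(-z)=|z|$, averaging the comparators $\pm\beta$ in Lemma 3 gives $\mathfrak R(g_+,\mathcal X_{\rm eig})\gtrsim\sum_{k=1}^Kc_k$, where the sum may be empty. The constant tree $x_t=\sqrt{\mu_1/n}\,e_1$ gives $\mathfrak R(g_+,\mathcal X_{\rm eig})\ge c_0/\sqrt8$. At most two further $c_k$ are nonzero, so (11) completes the proof. ∎

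**The lower bound in Theorem 2.** Let $k_0\ge1$ be the least integer with $2^{k_0}>\gamma$. If $k_0\le K$, use the tree of Lemma 3 with labels $y_t=\epsilon_t$. Every forecaster has expected total loss at least $n$. The average of the total losses of $\beta$ and $-\beta$ is
$$
n-\sum_t\epsilon_t|\beta^\top x_t|+\frac12\sum_t(\beta^\top x_t)^2.
$$
By (4), $s_k\le2^k/8$, so $s_k\le\sqrt{2^ks_k/8}$. Lemma 3 now gives $V(g_+,\mathcal X_{\rm eig})\gtrsim\sum_{k=k_0}^Kc_k$.

The indices $\gamma<j\le d$ not covered by $k_0,\dots,K$ in (11) lie in at most three dyadic blocks. By (4), each of these contributes at most $\sqrt2\,\gamma$ to $D$. Thus $D\le\sum_{k=k_0}^Kc_k+5\gamma$, including when the sum is empty. Together with (10),$$
V(g_+,\mathcal X_{\rm eig})\gtrsim\max(\gamma,D-5\gamma)\gtrsim\gamma+D.\qquad∎
$$

### B.3. Independent data

The minimax excess risk is nonnegative, so we may assume $\gamma\ge1$. We place a prior on distributions with a common covariate law. Each distribution has a regression function $\eta$ and a designated comparator $f(x)=g_+(\beta^\top x)$. Let $\bar\eta$ be the posterior mean of $\eta$. Every estimator satisfies $\mathbb E[\hat f^2-2\hat f\eta]\ge-\mathbb E\bar\eta^2$ at an independent test covariate. Hence
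$$
n\,\mathcal E(g_+,\Sigma)\ge n\,\mathbb E[2f\eta-f^2-\bar\eta^2].\tag{12}
$$

Use the coordinate blocks $\{2^k,\dots,2^{k+1}-1\}$ with $k\ge2$ and $\mu_{2^{k+1}-1}>0$. For a given block, write
$$
d=2^k,\qquad\nu=\mu_{2^{k+1}-1},\qquad r=\nu/\gamma.
$$
Each covariate will be supported in one block, and the priors for different blocks are independent. Then (12) splits over the blocks.

**Blocks with $r<2^{24}$.** Put
$$
N=\frac{d\max(\nu,1)}8,\qquad\ell^2=\min(\nu,1),\qquad\delta^2=\frac1{\max(\nu,1)},\qquad a^2=\frac{\min(r,1/r)}{8\gamma}.
$$
Draw $\sigma\in\{\pm1\}^d$ uniformly and let $\beta=a\sigma$ on the block. With probability $N/n$, the covariate is $\ell(se_i+s'e_j)/\sqrt2$, where $\{i,j\}$ is a uniform pair in the block and $s,s'$ are independent uniform signs. Its label is a sign with mean $\delta ss'\sigma_i\sigma_j$.

This block contributes $(\nu/8)I$ to $n\mathbb EXX^\top$. Within it, $f=\sqrt2a\ell$ with probability $1/4$, in which case $\eta=\delta$. Otherwise $f=0$. Its contribution to $n\mathbb E[2f\eta-f^2]$ is
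$$
\frac d{16}\big(\sqrt{2a^2\nu}-a^2\nu\big)\ge\frac{3d}{128}\min(r,1)\gtrsim d\log(1+r).\tag{13}
$$
Its contribution to $n\mathbb E\bar\eta^2$ is $(d/8)\,\mathbb E[(\mathbb E[T\mid\text{data}])^2]$, where $T=\sigma_i\sigma_j$ for any fixed $i\ne j$ in the block. We bound this by information percolation [2, 16], and include the argument.

Condition on the covariates. Up to a known sign, a label is a product $U=\sigma_{i'}\sigma_{j'}$ multiplied by an independent sign of mean $\delta$. Conditionally on all other observations, let $u=\mathbb EU$ and write $\mathbb E[T\mid U]=\alpha_0+\alpha U$. If $|u|=1$, the label is uninformative. Otherwise, observing it increases the second moment of the conditional mean of $T$ by
$$
\frac{\alpha^2\delta^2(1-u^2)^2}{1-\delta^2u^2}\le\alpha^2\delta^2(1-u^2).
$$
The right side is the increase obtained by revealing $U$ with probability $\delta^2$, and revealing nothing otherwise. Make this replacement for one label at a time. After all replacements, the conditional mean of $T$ vanishes unless the revealed pairs connect $i$ to $j$.

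Now average over the covariates. The expected number of observations revealing a given pair is $N\delta^2/\binom d2\le1/(2d)$. A path with $L$ edges requires $L$ distinct observations. The connection probability is therefore at most
$$
\sum_{L\ge1}d^{L-1}(2d)^{-L}=1/d.
$$
Together with (13), this shows that the block contributes at least $c\,d\log(1+r)-1/8$ to (12).

**Blocks with $r\ge2^{24}$.** Form $\lfloor d/3\rfloor\ge d/4$ disjoint coordinate triples with independent priors. Put
$$
M=\lfloor r^{1/6}\rfloor\ge16,\qquad\phi_i=\frac{2\pi i}M,\qquad h^2=\frac{M\log M}{4\nu}.
$$
In each triple, assign probability $\nu/(nM)$ to each unit vector $z_i=(\cos\phi_i,\sin\phi_i,1)/\sqrt2$, $1\le i\le M$. The contribution to $n\mathbb EXX^\top$ is at most $\nu I$. Draw $J$ uniformly from $\{1,\dots,M\}$, and on this triple set
$$
\beta=\frac{\sqrt2\,h}{1-\cos\phi_1}(\cos\phi_J,\ \sin\phi_J,\ -\cos\phi_1).
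$$
Then $f(z_i)=h\mathbf 1\{i=J\}$. Since $1-\cos\phi_1\ge8/M^2$, the squared norm of $\beta$ on the triple is at most
$$
\frac{M^5\log M}{64\nu}\le\frac1{64\gamma}.
$$
In particular, $h\le1$. Let the labels be signs with mean $\eta=f$.

The Kullback–Leibler divergence of a sign with mean $h$ from a uniform sign is at most $h^2$. So the mutual information between $J$ and the data is at most $\nu h^2/M=\frac14\log M$. By Fano's inequality, the posterior probabilities $\pi_i$ of $J$ satisfy
$$
\mathbb E\sum_i\pi_i^2\le\mathbb E\max_i\pi_i\le\frac{\frac14\log M+\log2}{\log M}\le\frac12.
$$
The contribution of the triple to (12) is
$$
\frac{\nu h^2}M\Big(1-\mathbb E\sum_i\pi_i^2\Big)\ge\frac18\log M\gtrsim\log(1+r).
$$

**Combining the blocks.** The two kinds of block use total probability at most $1/4$ and $1/3$, respectively. Put the remaining mass at $(X,Y)=(0,0)$. Then $\mathbb EXX^\top\preceq\Sigma$. By (3),
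$$
\|\beta\|^2\le\sum_{\text{blocks}}\frac{d\min(1,r)}{8\gamma}\le\frac14,
$$
so the comparator is admissible.

Every nonzero $\mu_j$ with $j\ge8$ is at most the value $\nu$ of the preceding block. Therefore
$$
\sum_{\text{blocks}}d\log(1+r)\ge\frac12\sum_{j\ge8}\log(1+\mu_j/\gamma)\ge\frac12\{\gamma-7\log(1+n)\}.
$$
There are at most $\log_2n$ blocks. Thus (12) gives $n\mathcal E(g_+,\Sigma)\ge c\gamma-C\log n$. ∎

## Appendix C. Unrestricted Designs

We prove Theorem 4.

**Upper bounds.** Associate a profile $(\mu_j)$ with each $x_{1:n}\in\mathbb B^n$ as follows. For $j\le q$ with $2^k\le j<2^{k+1}$, let $\mu_j$ be the least number of the form $2^in/q$, $i\in\{0,1,\dots\}$, that is at least $\lambda_{2^k}(S_n)$. Let $\mu_j=0$ for $j>q$. The sequence belongs to the set $\mathcal X_{\rm eig}$ of its profile, and
$$
\sum_j\mu_j\le\sum_{j\le q}\{2\lambda_{\lceil j/2\rceil}(S_n)+n/q\}\le5n.
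$$
A profile is determined by a nonincreasing sequence of at most $1+\log_2q$ entries from a set of at most $2+\log_2q$ values. There are thus at most $4q^2$ profiles, and Section A.3 applies to each.

For part 1, Cauchy–Schwarz gives $\mathfrak R(g,\mathcal X_{\rm eig})\lesssim\sqrt{n\log(eq)}$ for every profile. To combine the profiles, run recursion (1) for each of them with $m=0$ and terminal value $\max_\beta\sum_t\epsilon_tg(\beta^\top x_t)$. Its initial value is $\mathfrak R(g,\mathcal X_{\rm eig})$.

Changing one label changes this value function by at most $2$. Hence $v_t=\{W(h,x_t,1)-W(h,x_t,-1)\}/2$ lies in $[-1,1]$. Set $v_t=0$ once the covariates violate the profile. On paths that respect the profile, telescoping gives
$$
\max_\beta\sum_t\epsilon_tg(\beta^\top x_t)\le\mathfrak R(g,\mathcal X_{\rm eig})+\sum_t\epsilon_tv_t.
$$
By (5), the expected maximum of the last sum over all profiles is $O(\sqrt{n\log(eq)})$. This proves the upper bound in part 1.

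For part 2, every profile has $\gamma\le\sqrt{5n}$. Use (4) for $j\le\sqrt n$ and Cauchy–Schwarz for the remaining indices:
$$
D\le\sum_{\gamma<j\le\sqrt n}\frac{\sqrt2\,\gamma}j+\Big(5n\sum_{\sqrt n<j\le q}\frac1j\Big)^{1/2}\lesssim\sqrt{n\log(eq/\sqrt n)}.
$$
Run one forecaster per profile, letting it predict zero once its profile is violated. Exponential weights over $N$ forecasters has additional regret at most $8\log N$ for squared loss on $[-1,1]$ [5, Chapter 3]. The cost of combining the profiles is therefore $O(\log n)$.

If the link is unknown, take an $n^{-1/2}$-net of the admissible links in the uniform norm. Such a net exists with $e^{O(\sqrt n)}$ elements. Approximation by the net and aggregation over it each cost $O(\sqrt n)$.

**Lower bounds.** For part 1, apply Theorem 3 with $\mu_j=n/(jH)$ for $j\le q$, where $H=\sum_{j\le q}1/j$. Then $\sum_j\sqrt{\mu_j/j}=\sqrt{nH}$.

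For part 2, put $L=2+\log(q/\sqrt n)$ and
$$
\mu_j=\frac n{L\max(j,\sqrt n)},\qquad j\le q.
$$
These eigenvalues sum to at most $n$, so $\gamma\le\sqrt n$. If $L\ge4$, then
$$
D\ge\sqrt{n/L}\sum_{\sqrt n<j\le q}\frac1j\ge(L-3)\sqrt{n/L}\gtrsim\sqrt{nL}.
$$
If $L<4$, then $\gamma\ge\lfloor\sqrt n\rfloor\log(5/4)\gtrsim\sqrt{nL}$. Theorem 2 gives the required bound in both cases. Allowing the comparator to choose its link can only increase the regret. ∎
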